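\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\dy}[1]{\left\lfloor #1\right\rfloor_2}
\newcommand{\Track}{\textnormal{\textsc{Track}}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}
\newcommand{\Ins}{\textnormal{\textsc{Insert}}}
\newcommand{\Res}{\textnormal{\textsc{Restart}}}

\title{Online $k$-means on Arbitrary Data Streams\\ with $k$ Centers and Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online $k$-means, each arriving point pays its squared distance to a set of centers that was chosen before it arrived. Bhattacharjee, Imola, Moshkovitz and Dasgupta showed that on any stream $X$ of $n$ points one can achieve total loss $O(\cL_k(X)+\Lambda(X))$ with $O(k\log^6 n)$ centers. Here $\cL_k(X)$ is the optimal $k$-means cost, and $\Lambda(X)$ is the loss of a learner that keeps every past point as a center.

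We achieve the same loss in expectation with only $k$ centers. Our algorithm stores $O(k)$ points, and its update time is polynomial in $k$ and the dimension and independent of $n$. A simpler algorithm has linear update time and, with $O(k+\log\frac n\delta)$ centers, meets the loss bound at all times simultaneously with probability $1-\delta$. We also show that a simultaneous guarantee is impossible with $(1+o(1))k$ centers. The algorithms make no assumptions on the data and work in any metric space.
\end{abstract}

\section{Introduction}

An online learner must commit to a prediction before seeing the data on which it will be judged, and it cannot assume that the future resembles the past. In \emph{online $k$-means}~\cite{CGKR21,BIMD23}, the prediction is a set of cluster centers. For a data sequence $X=x_1,x_2,\dots$ in $\R^d$, step $t$ has three parts:
\begin{itemize}
\item the point $x_t$ is revealed;
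\item if $t\ge2$, the learner pays $d(x_t,S_{t-1})^2$, the squared distance to its nearest current center;
\item the learner chooses its next set of centers $S_t$.
\end{itemize}
Write $X_n$ for the first $n$ points. The total loss, $\loss_n=\sum_{t=2}^n d(x_t,S_{t-1})^2$, is measured against
\[
\cL_k(X_n)=\min_{|C|\le k}\sum_{t=1}^n d(x_t,C)^2
\qquad\text{and}\qquad
\Lambda(X_n)=\sum_{t=2}^n d(x_t,X_{t-1})^2 .
\]
The first quantity is the cost of the best $k$ centers in hindsight. The second accounts for points that land far from everything seen before.

Bhattacharjee, Imola, Moshkovitz and Dasgupta~\cite{BIMD23} introduced $\Lambda$ and proved that a term of this order cannot be avoided. Their main theorem gives an algorithm that, with probability $1-\delta$, has $\loss_n=O(\cL_k(X_n)+\Lambda(X_n))$ for all $n$. It uses $O(k\log^6\frac n\delta)$ centers, and $O(kd\log^6\frac n\delta)$ time and memory per step. The learner thus has many more centers than the solution it competes with, and its resources grow with the stream. We show that neither is necessary. Three ideas are involved.

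The first is that $\cL_k+\Lambda$ is at least a constant times $kR^2$, where $R$ is the $k$-center radius of the data. We can therefore spend $O(R^2)$ on each of $O(k)$ stored points, and can sample points at a rate that depends on $R$ but not on $n$.

The second is to let centers move. Each sampled point, which we call an \emph{anchor}, has a \emph{scout} that sits on the latest point to arrive very near it. We predict with the scouts, and we sample new anchors according to the scouts' errors. A typical new anchor then helps to tell two optimal centers apart, and this can happen only $O(k)$ times, however many distance scales the data occupy.

The third is a way to choose $k$ of the $O(k)$ scouts. We identify $O(k)$ balls that capture every choice that matters, and learn by multiplicative updates which of them can be left without a center.

Together these give Algorithm~\ref{alg:select} and our main result.

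\begin{thm}[\textbf{Upper Bound with $k$ Centers}]\label{thm:main}
For every data sequence $X$ and every $k\ge1$, the algorithm $\Select$ (Algorithm~\ref{alg:select}) satisfies the following for all $n\ge2$.
\begin{enumerate}
\item (Approximation Factor) $\E[\loss_n]=O(\cL_k(X_n)+\Lambda(X_n))$.
\item (Center Complexity) $|S_n|\le k$.
\item (Memory and Time Complexity) Each step takes $O(kd)$ memory and $O(k^3d\log 2k)$ time.
\end{enumerate}
Parts 2 and 3 hold for every outcome of the algorithm's randomness.
\end{thm}

The first two ideas alone give a faster algorithm. It has the same loss guarantee as the main theorem of~\cite{BIMD23}, and replaces $k\log^6\frac n\delta$ by $k+\log\frac n\delta$ in each of that theorem's resource bounds.

\begin{thm}[\textbf{Upper Bound in Linear Time}]\label{thm:fast}
For every data sequence $X$, every $k\ge1$ and every $0<\delta<1$, the algorithm $\Track$ (Algorithm~\ref{alg:track}) with capacities $K_j=k+\lceil\ln(8(j+1)^2/\delta)\rceil$ satisfies the following.
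\begin{enumerate}
\item (Approximation Factor) With probability at least $1-\delta$, we have $\loss_n=O(\cL_k(X_n)+\Lambda(X_n))$ for all $n\ge2$ simultaneously.
\item (Center Complexity) Always, $|S_n|=O(k+\log\frac n\delta)$.
\item (Memory and Time Complexity) Step $n$ always takes $O((k+\log\frac n\delta)d)$ time and memory.
\end{enumerate}
With capacities $K_j=k$, it uses at most $71k$ centers and $O(kd)$ time and memory per step. For each $n$, its loss is then $O(\cL_k(X_n)+\Lambda(X_n))$ both in expectation and with probability at least $1-2e^{-k}$.
\end{thm}

All hidden constants are absolute. They are large, and we have not tried to optimize them.

Theorem~\ref{thm:main} bounds an expectation, whereas Theorem~\ref{thm:fast} holds at all times at once. This difference is forced.

\begin{thm}[\textbf{Lower Bound}]\label{thm:lower}
Let $k\le b\le 2k-1$, and let $A$ be any online algorithm, randomized or not, that never outputs more than $b$ centers. There is a fixed sequence $X$ in $\R$ on which, with probability one, infinitely many $n$ satisfy
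\[
\loss_n\ \ge\ \frac{b}{16(b+1-k)}\,\bigl(\cL_k(X_n)+\Lambda(X_n)\bigr)\ >\ 0 .
\]
\end{thm}

With $k$ centers, then, a guarantee that is deterministic or simultaneous over all times must lose a factor $\Omega(k)$. A constant factor in such a guarantee requires $k+\Omega(k)$ centers.

\section{Related Work}

The closest work is~\cite{BIMD23}, whose bound is the best we know of for arbitrary, unbounded streams. Besides the benchmark, we take three devices from it: a $k$-center algorithm that monitors the scale of the data, the replacement of old centers by the $k$-center solution, and the tree that joins each point to its nearest predecessor.

Other work on this loss uses exactly $k$ centers and assumes bounded data. Cohen-Addad, Guedj, Kanade and Rom~\cite{CGKR21} obtain sublinear regret by multiplicative weights, in time exponential in $k$ and $d$. Gogate, Lu, Woodruff and Zhou~\cite{GLWZ26} remove $d$ from the exponent. For data in the unit ball their expected loss is $(1+O(\epsilon))\cL_k+O(\epsilon n)$ plus sublinear terms, and their time is still exponential in $k$. These algorithms have a better factor in front of $\cL_k$ than ours.

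For $k$-median there are polynomial-time algorithms that learn a fractional solution and round it. Fotakis, Piliouras and Skoulakis~\cite{FPS21} do this in a finite metric that is known in advance. Hebbar, Ge, Kumar and Panigrahi~\cite{HGKP26} allow an unknown metric, in a model where each round is a batch of points with a normalized loss. Over $n$ rounds they obtain a constant factor, plus an additive term of $\tilde O(k^3\sqrt n)$ times the aspect ratio, with memory that grows at least linearly in $n$. They also prove an $\Omega(k)$ lower bound for deterministic algorithms in their model, which is analogous to the deterministic case $b=k$ of Theorem~\ref{thm:lower}. We too learn and then round, but our only additive term is $\Lambda$, and our memory does not grow.

Sampling a point in proportion to its cost is due to Meyerson~\cite{M01}. In online facility location, where facilities are permanent, the competitive ratio must grow with $n$~\cite{F08}. Fotakis showed that a constant ratio for the current solution is possible if facilities may be merged or replaced~\cite{F06,F11}, and Feldkord and Meyer auf der Heide studied facilities that move~\cite{FM18}. These results suggested our second idea, although their objectives do not charge a point before the algorithm has reacted to it. The same distinction separates our setting from clustering with movement costs~\cite{CHM26}.

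We also use several standard tools. The scale is maintained by the doubling algorithm~\cite{CCFM97}, implemented with the levels of a cover tree~\cite{BKL06}. Lemma~\ref{lem:count} uses the farthest-first order~\cite{G85} and is a variant of the fact that compressed net-trees have linear size~\cite{HM06}. Our weight updates follow Component Hedge~\cite{KWK10}, with an entropy weighted by scale as in~\cite{BDHN17}. Our rounding adapts the filtering and nearest-neighbor arguments of~\cite{CGTS02,CL12}. Everything we need from these tools is proved below.

\section{Preliminaries}

\paragraph{Notation} We write $d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$. Let $\lambda_t=d(x_t,X_{t-1})$ and
\[
V_n=\cL_k(X_n)+\Lambda(X_n).
\]
The \emph{predecessor tree} has the time steps as its vertices. It joins each $t\ge2$ to some $t'<t$ with $d(x_t,x_{t'})=\lambda_t$. We picture vertex $t$ at the point $x_t$, so the squared edge lengths among the first $n$ vertices sum to $\Lambda(X_n)$.

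A \emph{power of two} is a number $2^i$ with $i\in\mathbb Z$. For $r>0$, let $\dy r$ be the largest power of two that is at most $r$, and let $\dy0=0$. We often use that the squares of the powers of two up to $r$ sum to at most $\frac43r^2$.

\paragraph{Setting} As in~\cite{BIMD23}, the sequence is arbitrary but is fixed before the algorithm makes its random choices. Memory is counted in numbers stored. Arithmetic, logarithms, rounding and drawing a uniform random number take unit time, and a distance takes $O(d)$ time. Ties are broken by a fixed rule.

Our centers are always data points, and our upper bounds use no geometry beyond the triangle inequality. They therefore hold in every metric space. If the optimum is not attained there, the proofs apply with a set of centers within a factor two of it.

\section{The Benchmark, $\cL_k+\Lambda$}

Suppose the data contain $k+1$ points at pairwise distance at least $r$. This forces only $\cL_k=\Omega(r^2)$. It need not make $\Lambda$ large either, since the sequence may travel between the points in tiny steps. However, traveling in tiny steps leaves a trail that is expensive to cluster. As a result, the sum of the two terms gains a factor of $k$.

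\begin{lem}\label{lem:scale}
If $K\ge k$ and $X_n$ contains $K+1$ points at pairwise distance at least $r>0$, then $Kr^2\le128\,V_n$.
\end{lem}

\begin{proof}
Let $C$ be an optimal set of centers for $X_n$. The open balls of radius $r/2$ around the $K+1$ points are disjoint. At most $K/2$ of them contain two or more centers, and at most one contains $x_1$. At least $K/2$ balls remain. We show that each contains a data point that contributes at least $(r/8)^2$ to $\Lambda(X_n)$ or to $\cL_k(X_n)$.

Take a remaining ball, around the point $p$, and follow the predecessor tree from $p$ to $x_1$. If some $x_t$ on this path lies in the ball and has $\lambda_t\ge r/8$, we are done. Otherwise, the first point $q$ on the path with $d(p,q)\ge r/4$ has $d(p,q)<3r/8$. Every center outside the ball is then farther than $r/8$ from both $p$ and $q$. There is at most one center inside the ball, and it is at distance at least $r/8$ from one of $p$ and $q$. That point has cost at least $(r/8)^2$.
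\end{proof}

\paragraph{Proof idea of Theorem~\ref{thm:lower}} Draw a long block of points at random from $b+1$ equally spaced locations. With a small but fixed probability, every draw misses the algorithm's $b$ centers. The optimum, in contrast, pays only for the $b+1-k$ locations that it leaves out. We repeat the experiment at rapidly growing scales, so that each block outweighs all earlier ones. Almost surely the algorithm is unlucky infinitely often. The details are in Appendix~\ref{app:lower}.

\section{Algorithm Description}

\subsection{Motivation: Sampling Alone Takes Too Many Centers}

Consider data of diameter at most $1$, and the rule that makes $x_t$ a permanent center with probability $d(x_t,S_{t-1})^2$. Let $\alpha_i=2^{-2^i}$. Start with the point $\alpha_0$, and then, for $i=1,2,\dots$, present $\alpha_{i-1}^{-2}$ copies of $\alpha_i$. A single center at $0$ has bounded cost, and $\Lambda$ is bounded too. Yet each group of copies produces a new center with probability at least $1-e^{-1/4}$. Both the expected number of centers and the expected loss are unbounded.

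The rule keeps paying to locate one cluster more precisely, when predicting the previous point would have had bounded loss. Of course, the previous point is a poor prediction when the sequence alternates between clusters. But in that case two consecutive points reveal two different optimal centers, and a new sample is worth its price. Our first algorithm therefore predicts the previous point locally, and samples only to the extent that this fails.

\subsection{An Algorithm with $O(k)$ Centers}

$\Track$ takes integer \emph{capacities} $k\le K_0\le K_1\le\cdots$ with $K_j\le2K_{j-1}$. Its pseudocode is Algorithm~\ref{alg:track}. On a first reading one may take every $K_j$ to be $k$.

\begin{algorithm}[t]
\caption{$\Track(X,(K_j)_{j\ge0})$.}\label{alg:track}
\DontPrintSemicolon
$Z\gets\{x_1\}$, $h(x_1)\gets\infty$, $R\gets0$, $j\gets0$; $\Res$; $S_1\gets\{x_1\}$\;
\For{$t=2,3,\dots$}{
 $w_t\gets$ the anchor nearest to $x_t$\;
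 \uIf(\hfill\texttt{Far step}){$d(x_t,Z)>R$}{
  $\Delta_t\gets d(x_t,Z)$\;
  $s\gets$ the least power of two such that $d(x_t,z)<s\le h(z)$ for some $z\in Z$\;
  $h(x_t)\gets s/2$; $Z\gets Z\cup\{x_t\}$\;
  \eIf{$|Z|\le K_j$}{$\Ins(x_t)$\;}
  {$R\gets2\min_{z\in Z}h(z)$; $Z\gets\{z\in Z:h(z)\ge R\}$; $j\gets j+1$; $\Res$\;}
 }
 \uElseIf(\hfill\texttt{Outer step}){$d(x_t,w_t)>\theta(w_t)$}{
  $\Delta_t\gets d(x_t,w_t)$; $z_t\gets x_t$\;
  with probability $\Delta_t^2/R^2$, $\Ins(z_t)$\;
 }
 \uElseIf(\hfill\texttt{Fresh step}){$w_t$ is unmarked}{
  $\Delta_t\gets d(x_t,w_t)$; $y(w_t)\gets x_t$; mark $w_t$\;
 }
 \Else(\hfill\texttt{Inner step}){
  $y_t\gets y(w_t)$; $\Delta_t\gets d(x_t,y_t)$; $y(w_t)\gets x_t$\;
  $z_t\gets$ whichever of $x_t,y_t$ is farther from $w_t$\;
  with probability $\Delta_t^2/R^2$, $\Ins(z_t)$\;
 }
 \lIf{$|F\setminus Z|=70K_j$}{$\Res$}
 $S_t\gets\{y(w):w\in F\}$\;
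}
\end{algorithm}

\paragraph{Tracking the scale:} The algorithm keeps a radius $R$ and a set $Z$ of \emph{guards}, each with a \emph{level} $h(z)$. A point farther than $R$ from $Z$ becomes a guard. When there are more than $K_j$ guards, those of lowest level are dropped, $R$ grows, and \emph{phase} $j+1$ begins. We write $R_j$ for the radius in phase $j$, so $R_0=0$. This part of the algorithm is deterministic.

\paragraph{Anchors and scouts:} The set $F$ of \emph{anchors} consists of the guards and some sampled points. An anchor $w$ has \emph{core radius}
\[
\theta(w)=\dy{\tfrac1{16}\min\{R,\ d(w,F\setminus\{w\})\}} .
\]
It also has a \emph{scout} $y(w)$, which jumps to any point that arrives within $\theta(w)$ of $w$, and a mark, which records that the scout has jumped. To \emph{reset} $w$ is to set $y(w)\gets w$ and unmark $w$. The operation $\Ins(z)$ adds $z$ to $F$, and then resets $z$ and every anchor whose core radius has decreased.

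\paragraph{Sampling and restarting:} Each step has an \emph{error} $\Delta_t$. Outer and inner steps are the \emph{sampling steps}. They name a candidate $z_t$ and insert it with probability $\Delta_t^2/R^2$. If $R=0$, then $\Delta_t=0$ at these steps, and we take the probability to be $0$.

The operation $\Res$ sets $F\gets Z$ and resets every anchor. It is called when a phase begins, and whenever $70K_j$ sampled anchors have accumulated. Each call begins a new \emph{epoch}. Within an epoch, the radius and the capacity are constant, and $Z$ and $F$ only grow.

\begin{lem}\label{lem:inv}
Suppose that after step $n$ the algorithm is in phase $j$. Then:
\begin{enumerate}
\item $|Z|\le K_j$, the guards are pairwise at least $R_j$ apart, and every point of $X_n$ is within $2R_j$ of $Z$.
\item $K_jR_j^2\le1024\,V_n$, and $R_j\ge2R_{j-1}$ if $j\ge1$.
\item $Z\subseteq F$, $|F|\le71K_j$, and $d(w,y(w))\le\theta(w)$ for all $w\in F$. The points of $F\setminus Z$ correspond one-to-one to the insertions at sampling steps of the current epoch.
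\end{enumerate}
Moreover, at each step $t$, in terms of the state just before the step:
\begin{enumerate}
\setcounter{enumi}{3}
\item $d(x_t,y(w_t))\le2\Delta_t$ and $d(x_t,w_t)\le\max\{\theta(w_t),\Delta_t\}$.
\item If $t$ is a sampling step, then $\Delta_t\le R$ and $d(z_t,F)\ge\Delta_t/2$.
\item The step takes $O(Kd)$ time and memory, where $K$ is the current capacity.
\end{enumerate}
\end{lem}

\begin{proof}
We first check three invariants of the levels:
\begin{itemize}
\item[(a)] $h(z)\ge R$ for every guard $z$;
\item[(b)] $d(z,z')\ge\min\{h(z),h(z')\}$ for distinct guards $z,z'$;
\item[(c)] every guard $z\ne x_1$ is at distance less than $2h(z)$ from a guard of level at least $2h(z)$.
\end{itemize}
At a far step, $s$ exists because $h(x_1)=\infty$ and $d(x_t,Z)>0$. Since $s>R$, and $R$ is zero or a power of two, the new guard satisfies (a). It satisfies (c) by the choice of $s$. It satisfies (b) because otherwise some $\min\{h(x_t),h(z)\}$ would be a smaller choice of $s$. Dropping the lowest level and raising $R$ preserves all three invariants.

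When phase $j\ge1$ begins, the lowest level is $R_j/2$, so (a) gives $R_j\ge2R_{j-1}$. At least one guard is dropped, and by (c) each dropped guard is within $R_j$ of a surviving one. Every data point is therefore within $2R_{j-1}+R_j\le2R_j$ of $Z$. With (a) and (b), this proves part 1. By (b), the $K_{j-1}+1$ guards present before the drop are pairwise at least $R_j/2$ apart. Lemma~\ref{lem:scale} gives $K_{j-1}R_j^2\le512V_n$, and part 2 follows.

A scout jumps only to points within the core radius, and it is reset whenever that radius changes. Hence $d(w,y(w))\le\theta(w)$. At fresh and inner steps, $d(x_t,y(w_t))=\Delta_t$ and $d(x_t,w_t)\le\theta(w_t)$. At far and outer steps, both $d(x_t,w_t)$ and $\theta(w_t)$ are at most $\Delta_t$. This proves part 4.

At an outer step, $d(z_t,F)=\Delta_t\le d(x_t,Z)\le R$. At an inner step, $x_t$ and $y_t$ are both within $\theta(w_t)$ of $w_t$. So $\Delta_t\le R/8$, the anchor nearest to $z_t$ is $w_t$, and $d(z_t,w_t)\ge\Delta_t/2$ by the triangle inequality. This proves part 5.

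By part 5, a point inserted at a sampling step is not already an anchor. Such a point arrived at a non-far step of the current epoch, so it is within $R$ of $Z$ and cannot become a guard during the epoch. The rest of part 3 follows.

Finally, $\Ins(z)$ needs only the distances from $z$ to $F$ to update the core radii. After $\Res$, every core radius equals $R/16$ by part 1. Everything else takes a constant number of passes over $F$, which proves part 6.
\end{proof}

\subsection{An Algorithm with $k$ Centers}

$\Select$ runs $\Track$ with $K_j=k$ and outputs the scouts of at most $k$ anchors. Let $m=71k$, so that $|F|\le m$. The pseudocode is Algorithm~\ref{alg:select}.

\begin{algorithm}[t]
\caption{The main algorithm, $\Select(X,k)$.}\label{alg:select}
\DontPrintSemicolon
Initialize $\Track$ on $x_1$ with $K_j=k$ for all $j$; $\cB\gets\emptyset$; $S_1\gets\{x_1\}$\;
\For{$t=2,3,\dots$}{
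 $w_t\gets$ the anchor nearest to $x_t$; $\pi_t\gets\pi(w_t)$\;
 \lIf{$\pi_t>0$}{halve the weight of one ball attaining the maximum in $\pi(w_t)$}
 Run step $t$ of $\Track$, ignoring its output\;
 \lIf{a new epoch has begun}{delete every ball $(v,s)$ with $s<8R$}
 \ForEach{ordered pair $(w,w')$ of distinct anchors}{
  $s\gets\dy{d(w,w')/16}$\;
  \If{no ball $(v,s)\in\cB$ has $d(v,w)\le s$}{
   add $B=(w,s)$ to $\cB$ with $u_B\gets m_B^{-3}$, where $m_B=|\{z\in F:d(z,w)\le s/2\}|$\;
  }
 }
 Compute $W$ by filtering; $\kappa\gets|W|-k$\;
 \While{$\kappa>0$ and $4\sum_{w\in W}\bar u_w<\kappa$}{
  $\mu\gets\min_{w\in W}s_w^2$\;
  $u_{B_w}\gets(1+\mu/s_w^2)\,u_{B_w}$ for all $w\in W$\hfill\texttt{Boost}\;
  Recompute $W$ by filtering; $\kappa\gets|W|-k$\;
 }
 Compute $O\subseteq W$ by rounding; $S_t\gets\{y(w):w\in O\}$\;
}
\end{algorithm}

\paragraph{Balls and prices:} A \emph{ball} is a pair $B=(v,s)$, where $v$ is a data point and the \emph{size} $s$ is a power of two. Its \emph{weight} $u_B$ expresses how willing we are to leave it without a center. The algorithm keeps a set $\cB$ of balls. For an anchor $w$, let
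\[
\cB(w)=\{(v,s)\in\cB:\ d(v,w)\le s\ \text{ and }\ s\ge\theta(w)\}.
\]
Call a ball \emph{live} if $u_B\ge\frac1{4m}$. The \emph{price} of $w$ is
\[
\pi(w)=\max\{u_Bs^2:\ B=(v,s)\in\cB(w)\text{ is live}\},
\]
or $0$ if there is no such ball. Up to a constant, the price will bound the expected squared distance from $w$ to the chosen anchors.

\paragraph{Filtering:} Start with $W=\emptyset$ and scan the anchors in order of nondecreasing price. Add $w$ to $W$ if $d(w,W)>128\sqrt{\pi(w)}$.

If $|W|>k$ at the end, define the following for each $w\in W$. Let $\nu(w)$ be the nearest other point of $W$, let $D_w=d(w,\nu(w))$, and let $s_w=\dy{D_w/16}$. Choose a ball $B_w\in\cB(w)$ of size $s_w$. One exists because the algorithm has processed the pair $(w,\nu(w))$ and $s_w\ge\theta(w)$. Set $\bar u_w=u_{B_w}$ if $B_w$ is live, and $\bar u_w=0$ otherwise.

\paragraph{Rounding:} If $|W|\le k$, let $O=W$. Otherwise, properly color the graph with edges $\{w,\nu(w)\}$ using three colors. This can be done greedily, because every subgraph has at most as many edges as vertices and so has a vertex of degree at most two. Let $W'$ be the color class with the largest sum of $\bar u_w$. Lay half-open intervals of lengths $12\bar u_w$, for $w\in W'$, end to end on the line. Draw $U$ uniformly from $[0,1)$, and \emph{close} each $w$ whose interval meets $U+\mathbb Z$. Let $O$ be the set of points of $W$ that are not closed.

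\paragraph{Putting it all together:} When a point arrives, we halve the weight responsible for the price of its anchor, and then update the anchors and the balls. Filtering may leave $\kappa>0$ anchors too many. If their balls carry enough weight, rounding closes at least $\kappa$ of them. If not, we have found $k+\kappa$ well-separated balls of small total weight, although any $k$ centers must miss $\kappa$ of them. These weights are too low, so we boost them and try again.

\section{Analysis of Algorithms~\ref{alg:track} and~\ref{alg:select}}

The analysis has three steps, all stated in terms of the following quantities.

\begin{defn}
Let $G_n$ be the sum of $KR^2$ over all epochs that have begun by the end of step $n$, where $K$ and $R$ are the capacity and radius of the epoch. Let $H_n=G_n+\sum_{t=2}^n\Delta_t^2$.
\end{defn}

The first step bounds the errors of $\Track$ together with the cost of its restarts. It is proved in Section~\ref{sec:track}.

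\begin{prop}\label{prop:track}
There is an absolute constant $c$ such that $\E[H_n]\le cV_n$ for every $n$. Moreover, if $j$ is the phase after step $n$, then for every $\tau>0$,
\[
\Pr\bigl[H_n>c\,(V_n+\tau R_j^2)\bigr]\le2e^{-\tau}.
\]
\end{prop}

The second step shows that $\Select$ is efficient and that prices account for its additional loss. It is proved in Appendix~\ref{app:round}.

\begin{prop}\label{prop:round}
Each step of $\Select$ takes $O(kd)$ memory and $O(k^3d\log2k)$ time, and outputs at most $k$ centers. For every $t\ge2$,
\[
\E\bigl[d(x_t,S_{t-1})^2\bigr]\le8\,\E[\Delta_t^2]+2^{18}\,\E[\pi_t].
\]
\end{prop}

The third step bounds the prices. It is proved in Appendix~\ref{app:price}.

\begin{prop}\label{prop:price}
In every run of $\Select$ and for every $n$, we have $\sum_{t=2}^n\pi_t=O(V_n+H_n)$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 2 and 3 are contained in Proposition~\ref{prop:round}. For part 1, sum the inequality of that proposition over $t$, and then apply Propositions~\ref{prop:price} and~\ref{prop:track}:
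\[
\E[\loss_n]\le8\,\E[H_n]+2^{18}\,\E\Bigl[\sum_{t=2}^n\pi_t\Bigr]=O(V_n+\E[H_n])=O(V_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By Lemma~\ref{lem:inv}(4), $\Track$ has $\loss_n\le4H_n$. For $K_j=k$, the claims follow from Lemma~\ref{lem:inv} and from Proposition~\ref{prop:track} with $\tau=k$.

Now let $K_j=k+\lceil\ln(8(j+1)^2/\delta)\rceil$. These capacities are valid, since $K_j\le K_{j-1}+2\le2K_{j-1}$. The phase after step $n$ is less than $n$, so Lemma~\ref{lem:inv} gives parts 2 and 3.

It remains to prove part 1. While the algorithm is in phase $0$, we have $H_n=\Lambda(X_n)$. For $j\ge1$ and $i\ge0$, let $T_{j,i}$ be the set of times $n$ such that the phase after step $n$ is $j$ and $V_n\le2^iK_jR_j^2$. This set is not random. If it is nonempty, apply Proposition~\ref{prop:track} with $\tau=2^iK_j$ at its largest element, or along its elements in increasing order if it is infinite. Since $H_n$ is nondecreasing, with probability at least $1-2e^{-2^iK_j}$ we have
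\begin{equation}\label{eq:uniform}
H_n\le2c\cdot2^iK_jR_j^2\qquad\text{for all }n\in T_{j,i}.
\end{equation}
The probability that \eqref{eq:uniform} fails for some pair $(j,i)$ is at most
\[
\sum_{j\ge1}\sum_{i\ge0}2e^{-2^iK_j}\le\sum_{j\ge1}4e^{-K_j}\le\sum_{j\ge1}\frac{\delta}{2(j+1)^2}\le\delta .
\]
Suppose it never fails. Given a time $n$ after which the phase is $j\ge1$, take the least $i$ with $n\in T_{j,i}$. If $i\ge1$, then $2^iK_jR_j^2<2V_n$. If $i=0$, then $K_jR_j^2\le1024V_n$ by Lemma~\ref{lem:inv}(2). In both cases $H_n\le2048cV_n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:track}: Bounding the errors}\label{sec:track}

We begin with the geometric fact that removes the dependence on $n$. A finite set may have points at many different distance scales, but the number of places and scales at which it branches is only linear in its size.

\begin{lem}\label{lem:count}
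Let $P$ be a finite set of points. Let $(z_i,s_i)_{i\in I}$ be a finite family in which each $z_i$ is a point and each $s_i$ is a power of two. Suppose that:
\begin{itemize}
\item[(a)] $d(z_i,z_{i'})\ge s_i$ whenever $i\ne i'$ and $s_i=s_{i'}$;
\item[(b)] $d(z_i,P)\le s_i/4$ for every $i$;
\item[(c)] for every $i$, some $q_i\in P$ has $s_i\le d(z_i,q_i)\le200s_i$.
\end{itemize}
Then $|I|\le22|P|$.
\end{lem}

\begin{proof}
Order $P$ so that each point is as far as possible from the set of points before it. Let $r(p)$ be this distance, with $r(p)=\infty$ for the first point. The values $r(p)$ are nonincreasing along the order. Hence the points of $P_\rho=\{p:r(p)\ge\rho\}$ are pairwise at least $\rho$ apart, and every point of $P$ is at distance less than $\rho$ from $P_\rho$.

Fix $s$, consider the indices with $s_i=s$, and let $Q_s=P_{s/4}\setminus P_{512s}$. Using (b), choose $a_i,b_i\in P_{s/4}$ with $d(z_i,a_i)<s/2$ and $d(q_i,b_i)<s/4$. The points $a_i$ are distinct by (a), and $0<d(a_i,b_i)<256s$ by (c).

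At most $|Q_s|$ indices have $a_i\in Q_s$. Each remaining index has $a_i\in P_{512s}$. It then has $b_i\in Q_s$, because $b_i$ is too close to $a_i$ to lie in $P_{512s}$ as well. Two remaining indices cannot share $b_i$, since their points $a_i$ would be less than $512s$ apart. So at most $2|Q_s|$ indices have $s_i=s$.

Finally, $p\in Q_s$ exactly when $r(p)/512<s\le4r(p)$, and this holds for at most $11$ powers of two.
\end{proof}

For the rest of this section, fix $n$ and an optimal set $C$ of centers for $X_n$, and consider only steps up to $n$. The set $C$ does not depend on the algorithm's randomness.

\begin{defn}
An outer step $t$ is \textbf{clean} if $d(x_t,C)\le\Delta_t/128$. An inner step $t$ is \textbf{clean} if both $d(x_t,C)$ and $d(y_t,C)$ are at most $\Delta_t/128$. All other sampling steps are \textbf{noisy}.
\end{defn}

The optimum pays for the noisy steps. At an inner step $t$, the anchor $w_t$ is marked, so $y_t=x_{t'}$, where $t'$ is the last step at which its scout jumped. The scout is overwritten at step $t$, so each $t'$ plays this role at most once. Therefore, in every run,
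\begin{equation}\label{eq:noisy}
\sum_{t\text{ noisy}}\Delta_t^2\le2\cdot128^2\sum_{t=1}^nd(x_t,C)^2=2^{15}\cL_k(X_n).
\end{equation}
The clean steps, for their part, cannot produce many anchors.

\begin{lem}\label{lem:clean}
If an epoch of capacity $K$ has $N$ insertions at noisy steps, then it has at most $45K+22N$ insertions at clean steps.
\end{lem}

\begin{proof}
Let $R$ be the radius of the epoch. If $R=0$, nothing is inserted at sampling steps, so assume $R>0$.

First consider insertions at clean outer steps with $\theta(w_t)=R/16$. Each inserts a point that is farther than $R/16$ from all existing anchors and within $R/128$ of $C$. No two of these points can be that close to the same center, so there are at most $k\le K$ of them.

Let $I$ be the set of all other clean steps of the epoch at which an insertion occurs. Let $P$ consist of $C$, the guards of the epoch, and the anchors inserted at its noisy steps. Then $|P|\le2K+N$. For $t\in I$, put $s_t=\dy{\Delta_t/2}$, so that $\Delta_t/4<s_t\le\Delta_t/2$. We verify the conditions of Lemma~\ref{lem:count} for $(z_t,s_t)_{t\in I}$.

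Condition (a) follows from Lemma~\ref{lem:inv}(5), applied to the later of the two steps. Condition (b) holds because $d(z_t,C)\le\Delta_t/128<s_t/4$. For (c), it suffices to find $q\in P$ with
\begin{equation}\label{eq:partner}
\Delta_t/2\le d(z_t,q)\le34\Delta_t .
\end{equation}

If $t$ is inner, one of $x_t,y_t$ is $z_t$, and the other is at distance $\Delta_t$ from it. That other point has a center $q\in C$ within $\Delta_t/128$, and this $q$ satisfies \eqref{eq:partner}.

If $t$ is outer, then $\theta(w_t)<R/16$. By the definition of $\theta$, another anchor $w'$ has $d(w_t,w')<32\theta(w_t)<32\Delta_t$. Let $v$ be whichever of $w_t,w'$ joined $F$ later in the epoch, or either one if both were present at its start. Since $w_t$ is the anchor nearest to $z_t=x_t$,
\[
\Delta_t\le d(z_t,v)\le33\Delta_t .
\]
If $v\in P$, take $q=v$. Otherwise $v$ was inserted at a clean step $t'$, when the other of $w_t,w'$ was already an anchor. Lemma~\ref{lem:inv}(5) gives $\Delta_{t'}\le2d(w_t,w')<64\Delta_t$. So some $q\in C$ has $d(v,q)\le\Delta_{t'}/128<\Delta_t/2$, and this $q$ satisfies \eqref{eq:partner}.

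Lemma~\ref{lem:count} now gives $|I|\le22(2K+N)$. Adding the first group proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
If $j=0$, then $H_n=\Lambda(X_n)$, so assume $j\ge1$. For a sampling step $t$, let $R(t)$ be the radius at that step, and let $\xi_t$ indicate that $z_t$ is inserted. Define
\[
Y=\sum_{t\text{ noisy}}R(t)^2\xi_t,\qquad
Y'=\sum_{t\text{ sampling}}R(t)^2\xi_t,\qquad
Q=\sum_{t\text{ sampling}}\Delta_t^2 .
\]
We claim that in every run,
\begin{equation}\label{eq:pathwise}
G_n\le Y+1366\,V_n,\qquad Y'\le70\,G_n,\qquad H_n\le Q+10\,G_n+2\Lambda(X_n).
\end{equation}

For the first inequality, consider an epoch that ended because it reached $70K$ sampled anchors. Lemma~\ref{lem:clean} gives $70K\le45K+23N$, so $N\ge K$. The epoch thus contributes at least as much to $Y$ as to $G_n$. Each phase has at most one other epoch. By Lemma~\ref{lem:inv}(2), these other epochs contribute at most $\sum_{i\le j}K_iR_i^2\le\frac43K_jR_j^2\le1366V_n$.

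The second inequality holds because an epoch has at most $70K$ insertions at sampling steps.

For the third, we must bound the errors at far and fresh steps. A far step has $\Delta_t\le\lambda_t+2R$ by Lemma~\ref{lem:inv}(1), and an epoch has at most $K$ far steps. Their squared errors therefore sum to at most $2\Lambda(X_n)+8G_n$. A fresh step has $\Delta_t\le\theta(w_t)$. Within an epoch, an anchor has at most one fresh step for each value of its core radius. The fresh steps of an epoch therefore contribute at most $71K\cdot\frac43(R/16)^2\le KR^2$. This proves \eqref{eq:pathwise}.

The type of step $t$, whether it is noisy, and the value of $\Delta_t$ are all determined before its coin is flipped. Given the past, $R(t)^2\xi_t$ has mean $\Delta_t^2$. Hence $\E[Y']=\E[Q]$, and $\E[Y]\le2^{15}\cL_k(X_n)$ by \eqref{eq:noisy}. Taking expectations in \eqref{eq:pathwise} gives $\E[H_n]=O(V_n)$.

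For the tail bound, note that if $\xi$ is a Bernoulli variable with mean $p$ and $a\in[0,1]$, then
\[
\E\, e^{a\xi}\le e^{p(e^a-1)}\le e^{2ap}
\qquad\text{and}\qquad
\E\, e^{-a\xi}\le e^{-p(1-e^{-a})}\le e^{-ap/2}.
\]
Apply these bounds conditionally at each step, with $a=R(t)^2/R_j^2$. Since $R_j$ is not random, we obtain
\[
\E\exp\Bigl(\frac{Y-2\sum_{t\text{ noisy}}\Delta_t^2}{R_j^2}\Bigr)\le1
\qquad\text{and}\qquad
\E\exp\Bigl(\frac{Q/2-Y'}{R_j^2}\Bigr)\le1 .
\]
By Markov's inequality and \eqref{eq:noisy}, with probability at least $1-2e^{-\tau}$ we have both $Y\le2^{16}\cL_k(X_n)+\tau R_j^2$ and $Q\le2Y'+2\tau R_j^2$. On this event, \eqref{eq:pathwise} gives $H_n=O(V_n+\tau R_j^2)$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $T=2b^4$, let $a_1=1$, and let $a_i=b\,a_{i-1}\sqrt{iT}$ for $i\ge2$. We first consider a random sequence made of consecutive blocks. Block $i$ consists of $T$ independent uniform draws from $A_i=\{0,a_i,2a_i,\dots,ba_i\}$.

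\paragraph{The benchmark:} Fix $i\ge2$ and let $n=iT$. There are fewer than $iT$ points before block $i$, and they lie in $[0,ba_{i-1}]$. They contribute at most $a_i^2$ to $\Lambda(X_n)$, and at most $a_i^2$ to the cost of any set of centers that contains $0$. Within block $i$, only the first occurrence of each value can contribute to $\Lambda(X_n)$, for a total of at most $(b+1)b^2a_i^2$.

The set $A_i$ contains $\lceil b/2\rceil$ odd multiples of $a_i$, and $b\le2k-1$ implies $b+1-k\le\lceil b/2\rceil$. Remove the $b+1-k$ odd multiples that occur least often in block $i$, and use the other $k$ points of $A_i$ as centers. At most $2T(b+1-k)/b$ points of the block fall on removed locations, and each costs $a_i^2$. Since $2+(b+1)b^2\le4b^3=2T/b$, every outcome satisfies
\begin{equation}\label{eq:lowerV}
V_n\le\frac{4T(b+1-k)}{b}\,a_i^2 .
\end{equation}

\paragraph{The loss:} For any $b$ centers, some point of $A_i$ is at distance at least $a_i/2$ from all of them. So each step of block $i$ has loss at least $a_i^2/4$ with probability at least $1/(b+1)$, conditionally on everything before it. Call the block \emph{bad} if this happens at all of its steps. Given any history, each block after the first is bad with probability at least $(b+1)^{-T}$. Hence, almost surely, infinitely many blocks are bad.

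At the end of a bad block, $\loss_n\ge Ta_i^2/4\ge\frac{b}{16(b+1-k)}V_n$ by \eqref{eq:lowerV}. Also, almost surely the sequence is not constant, so $V_n>0$ for all large $n$. The conclusion of the theorem thus holds with probability one over the sequence and the algorithm's randomness together. By Fubini's theorem, for some fixed sequence it holds with probability one over the algorithm's randomness alone.
\end{proof}

\section{Remaining Proofs for Theorem~\ref{thm:main}}

Throughout this appendix $K_j=k$ and $m=71k$. If a ball $(v,s)$ is created for the pair $(v,w')$, we call $w'$ its \emph{partner}. Thus $16s\le d(v,w')<32s$. The ball is said to be created in the epoch that is current at that moment. By the creation rule, two balls $(v,s)$ and $(v',s)$ that are present at the same time have $d(v,v')>s$.

\subsection{Proof of Proposition~\ref{prop:round}: Rounding and running time}\label{app:round}

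We first bound the number of balls, using Lemma~\ref{lem:count} a second time.

\begin{lem}\label{lem:balls}
At the end of each step, $|\cB|\le22m$. In particular, at most $22m$ balls are created in any epoch.
\end{lem}

\begin{proof}
Let $(v,s)\in\cB$ have partner $w'$. If the ball was created in the current epoch, then $v,w'\in F$. Otherwise it survived the deletion at the start of the epoch, so $s\ge8R$. In that case Lemma~\ref{lem:inv}(1) puts both $v$ and $w'$ within $2R\le s/4$ of $F$.

Either way, $d(v,F)\le s/4$, and the anchor nearest to $w'$ is at distance between $15s$ and $33s$ from $v$. Lemma~\ref{lem:count} with $P=F$ gives $|\cB|\le22|F|$. The second claim follows because balls are deleted only when an epoch begins.
\end{proof}

\begin{lem}\label{lem:weights}
Whenever filtering returns more than $k$ anchors, the balls $B_w$ for $w\in W$ are distinct and have weight less than $1/16$. All weights always lie in $[m^{-3},1]$.
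\end{lem}

\begin{proof}
If $B_w=(v,s_w)$, then $d(v,w)\le D_w/16$. Distinct $w,w'\in W$ have $d(w,w')\ge\max\{D_w,D_{w'}\}$, so their balls are distinct.

Because the scan is in order of price, distinct $w,w'\in W$ have $d(w,w')>128\sqrt{\max\{\pi(w),\pi(w')\}}$. Also $D_w<32s_w$. If $B_w$ is live, it follows that
\[
u_{B_w}s_w^2\le\pi(w)<\frac{D_w^2}{128^2}<\frac{s_w^2}{16}.
\]
If $B_w$ is not live, its weight is below $\frac1{4m}<\frac1{16}$.

Weights start in $[m^{-3},1]$. A boost at most doubles a weight that is below $1/16$. Only live balls are halved, and this leaves a weight of at least $\frac1{8m}\ge m^{-3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We treat the three claims in turn.

\paragraph{Memory and time:} A boost decreases no weight, and it doubles the weight of a ball $B_w$ with $s_w^2=\mu$. By Lemmas~\ref{lem:balls} and~\ref{lem:weights}, a step therefore has at most $22m\cdot3\log_2m$ boosts. Computing the prices, the set $W$ and the balls $B_w$ takes $O(m^2)$ distance evaluations, and rounding is no more expensive. Creating the missing balls takes $O(m^3)$ distance evaluations. The total time is $O(k^3d\log2k)$. Distances are recomputed when needed, so only $O(m)$ points and $O(m)$ other numbers are stored.

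\paragraph{Number of centers:} If $\kappa\le0$ when the loop ends, there is nothing to prove. Otherwise $4\sum_{w\in W}\bar u_w\ge\kappa$, so the intervals have total length $12\sum_{w\in W'}\bar u_w\ge\kappa$. Their union contains at least $\kappa$ points of $U+\mathbb Z$. By Lemma~\ref{lem:weights}, each interval has length less than $1$, so it contains at most one such point. Thus at least $\kappa$ anchors are closed, and $|O|\le k$.

This also shows that each $w\in W$ is closed with probability at most $12\bar u_w$. If $w$ is closed, then $\nu(w)\in O$, because $\nu(w)$ has a different color.

\paragraph{Loss:} Condition on all the coins of $\Track$. The draws of $U$ affect only the outputs, so the anchors, scouts, weights and prices are now fixed, as are $w_t$, $\Delta_t$ and $\pi_t$. Consider the state at the end of step $t-1$, and write $w=w_t$.

By the filtering rule, some $v\in W$ has $d(w,v)\le128\sqrt{\pi_t}$ and $\pi(v)\le\pi_t$. (If $w\in W$, take $v=w$.) If $\kappa>0$, then
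\[
\E\bigl[d(v,O)^2\bigr]\le12\,\bar u_vD_v^2\le12\cdot32^2\,\bar u_vs_v^2\le12\cdot32^2\,\pi_t,
\]
and otherwise $d(v,O)=0$. Hence
\[
\E\bigl[d(w,O)^2\bigr]\le(2\cdot128^2+24\cdot32^2)\,\pi_t\le2^{16}\pi_t .
\]

It remains to pass from anchors to scouts. If $w\in O$, then $d(x_t,S_{t-1})\le2\Delta_t$ by Lemma~\ref{lem:inv}(4). Otherwise, let $o$ be the point of $O$ nearest to $w$. Both $\theta(w)$ and $\theta(o)$ are at most $d(w,o)/16$, so
\[
d(x_t,y(o))\le d(x_t,y(w))+\theta(w)+d(w,o)+\theta(o)\le2\Delta_t+\tfrac98\,d(w,O).
\]
In both cases $d(x_t,S_{t-1})^2\le8\Delta_t^2+3\,d(w,O)^2$. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:price}: Bounding the prices}\label{app:price}

Fix a run, a time $n$, and an optimal set $C$ of centers for $X_n$. Call a ball $B=(v,s)$ \emph{empty} if $d(v,C)>4s$. Let $\chi_B$ be $1$ if $B$ is empty and $0$ otherwise. We use the potential
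\[
\Phi=\sum_{B=(v,s)\in\cB}s^2\Bigl(u_B+\chi_B\ln\frac1{u_B}\Bigr).
\]
It starts at $0$, and each of its terms is nonnegative by Lemma~\ref{lem:weights}. Creating a ball $B=(v,s)$ raises it by
\[
\phi_B=s^2m_B^{-3}+3\chi_Bs^2\ln m_B .
\]
The initial weight $m_B^{-3}$ balances two cases. If a large ball holds few anchors, the sequence must have entered it by long jumps, and $\Lambda$ pays for the first term. If it holds many anchors and is empty, then $\cL_k$ pays for the second.

\begin{lem}\label{lem:create}
The sum of $\phi_B$ over all balls created up to step $n$ is $O(V_n+G_n)$.
\end{lem}

\begin{proof}
Call a ball of size $s$ \emph{small} if $s<8R$ when it is created, and \emph{large} otherwise. The \emph{region} of $(v,s)$ is the set of points within $s/2$ of $v$. So $m_B$ counts the anchors in the region of $B$ at its creation.

\paragraph{Small balls:} We have $\phi_B\le s^2(1+3\ln m_B)\le3s^2m_B$. The balls of size $s$ created in one epoch are present together, so their regions are disjoint. Since $F$ only grows during the epoch, their values $m_B$ sum to at most $m$. The small balls of an epoch therefore contribute at most $3m\cdot\frac43(4R)^2=64mR^2$. Over all epochs this is $O(G_n)$.

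\paragraph{Large balls, second term:} Suppose two large balls have the same size $s$. When the later one is created, the radius has never exceeded $s/8$, so the earlier one is still present. Hence the large balls of size $s$ have disjoint regions over the entire run.

The region of an empty ball $B$ of size $s$ contains at least $m_B$ distinct points of $X_n$, each farther than $3s$ from $C$. Using $\ln m_B\le m_B$, and letting $s$ range over powers of two,
\[
\sum_{B\text{ large}}3\chi_Bs^2\ln m_B\ \le\ \sum_{t=1}^n\ \sum_{s\le d(x_t,C)/3}3s^2\ \le\ \cL_k(X_n).
\]

\paragraph{Large balls, first term:} Let $B=(v,s)$ be a large ball created at step $t\le n$, when the radius is $R$. Consider the path from $v$ to its partner in the predecessor tree. It uses only points of $X_t$, and it leaves the region of $B$. Let $e_B$ be a longest edge of this path that has an endpoint in the region, and let $\ell>0$ be its length. Put $\sigma=\ell+4R$. We claim that
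\begin{equation}\label{eq:many}
m_B\ge\frac{s}{4\sigma}.
\end{equation}

Take any $r\in\{0,\sigma,2\sigma,\dots\}$ with $r\le s/4$. Let $p$ be the point of the path just before the first one that is farther than $r$ from $v$. Then $r-\ell<d(v,p)\le r$. By Lemma~\ref{lem:inv}(1), some anchor $z$ is within $2R$ of $p$, and so
\[
d(v,z)\in(r-\ell-2R,\ r+2R].
\]
This anchor lies in the region, because $r+2R\le s/2$. The intervals for different $r$ are disjoint, so the anchors obtained are distinct. There are $\lfloor s/(4\sigma)\rfloor+1$ values of $r$, which proves \eqref{eq:many}.

Together with $m_B\ge1$, this gives $s^2m_B^{-3}\le\min\{s^2,(4\sigma)^3/s\}$. If $\ell\le R$, the bound is at most $(20R)^3/(8R)=1000R^2$. By Lemma~\ref{lem:balls}, balls of this kind contribute $O(G_n)$ in total.

If $\ell>R$, the bound is at most $\min\{s^2,(20\ell)^3/s\}$, and we charge it to the edge $e_B$. Since regions of the same size are disjoint, an edge is charged by at most two balls of each size. An edge of length $\ell$ thus receives at most
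\[
2\sum_{s\le20\ell}s^2+2\sum_{s>20\ell}\frac{(20\ell)^3}{s}\ \le\ 2\Bigl(\frac43+2\Bigr)(20\ell)^2\ \le\ 3000\,\ell^2 .
\]
The total over all edges is at most $3000\,\Lambda(X_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Deleting a ball cannot increase $\Phi$, and Lemma~\ref{lem:create} accounts for creations. Two operations remain.

\paragraph{Boosts:} If $B_w$ is not empty, then some center of $C$ is within $5s_w<D_w/2$ of $w$. No center can do this for two points of $W$. So at least $|W|-k=\kappa$ of the balls $B_w$ are empty. On the other hand, a boost occurs only if $\kappa\ge1$ and $\sum_{w\in W}\bar u_w<\kappa/4$, in which case
\[
\sum_{w\in W}u_{B_w}\le\sum_{w\in W}\bar u_w+\frac{|W|}{4m}<\frac\kappa4+\frac14\le\frac\kappa2 .
\]
The balls $B_w$ are distinct, and $\ln(1+a)\ge a\ln2$ for $a\in[0,1]$. The boost therefore changes $\Phi$ by
\[
\mu\sum_{w\in W}u_{B_w}-\sum_{w\in W}\chi_{B_w}s_w^2\ln\Bigl(1+\frac{\mu}{s_w^2}\Bigr)\ \le\ \frac{\mu\kappa}2-\mu\kappa\ln2\ <\ 0 .
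\]

\paragraph{Halvings:} Suppose $\pi_t>0$, and let $B=(v,s)\in\cB(w_t)$ be the ball halved at step $t$. Before the halving, $u_Bs^2=\pi_t$. So $\Phi$ changes by $-\pi_t/2+\chi_Bs^2\ln2$.

Suppose $B$ is empty. If $d(x_t,w_t)\le s$, then $d(x_t,v)\le2s$, and so $d(x_t,C)>2s$. Otherwise $d(x_t,w_t)>s\ge\theta(w_t)$, and Lemma~\ref{lem:inv}(4) gives $\Delta_t>s$. Whether or not $B$ is empty, the change in $\Phi$ is thus at most
\[
-\frac{\pi_t}2+d(x_t,C)^2+\Delta_t^2 .
\]

Finally, add up all changes through step $n$. Since $\Phi$ starts at $0$ and ends nonnegative,
\[
\frac12\sum_{t=2}^n\pi_t\ \le\ \sum_B\phi_B+\cL_k(X_n)+\sum_{t=2}^n\Delta_t^2\ =\ O(V_n+H_n).\qedhere
\]
\end{proof}

\end{document}
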